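\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\allowdisplaybreaks
\newcommand{\target}{\mathcal{T}}
\newcommand{\cand}{\mathcal{C}}
\newcommand{\dom}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Feature-Space Attacks against Random-Walk-based Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-Walk-based Anomaly Detection (RWAD) builds a proximity graph from feature vectors and flags the nodes of low PageRank. A feature-space attacker chooses $K$ nodes and rewrites their features in order to hide a set of targets. The known attacks are heuristics, so their failure says nothing about the robustness of the detector. We give a polynomial-time approximation scheme for this problem in every fixed dimension. For fixed detector parameters and any $\delta>0$, a Las Vegas algorithm lists polynomially many attacks of budget $K$. Every attack of budget $K$ is matched by a listed one on all targets at once, up to $\delta/n$ in PageRank. The budget and the number of targets are arbitrary, and the algorithm chooses both the attack nodes and their features. It therefore finds a near-optimal attack and certifies that no substantially better one exists. We extend the scheme to arbitrary similarity thresholds at the loss of a $\delta$ fraction of the objective. We also prove that both the fixed dimension and the tolerance are necessary. The main tool is a padding lemma that makes an arbitrary attack stable under sampling. It further shows that, for fixed parameters, a constant number of distinct feature vectors suffices, and that the choice of attack nodes is worth at most a constant factor in the budget.
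\end{abstract}

\begin{IEEEkeywords}
Graph-based anomaly detection; Random walk; Poisoning attack; Approximation scheme; Certified robustness.
\end{IEEEkeywords}

\section{Introduction}

A standard way to find outliers in feature data is to connect similar records, run PageRank~\cite{page} on the resulting graph, and report the records that the walk rarely visits~\cite{moonesinghe,yao}. This form of Random-Walk-based Anomaly Detection (RWAD) is used in tasks such as intrusion detection, where an adversary produces part of the data.

Lai et al.~\cite{lai} observed that such a system can be attacked in two coupled spaces. A \textbf{graph-space} attacker edits edges. A \textbf{feature-space} attacker rewrites the features of $K$ nodes, and the edges change as a consequence. When the graph is derived from the features, only the second attack can be carried out. Lai et al.\ proved that the graph-space problem is NP-hard. For the feature space they proposed a heuristic, in which a virtual graph-space attack selects the nodes and gradient descent selects their features.

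This leaves the central question open: \textit{what can the best feature-space attack achieve on a given data set, and can it be found efficiently?} A heuristic gives only a lower bound on the attacker's power, whereas the analyst needs an upper bound. Graph-space hardness does not settle the matter, since the hardness of a problem need not pass to its special cases.

We answer the question in every fixed dimension by an approximation scheme. There are three obstacles. First, there are $\binom{n}{K}$ sets of attack nodes, each with $Kd$ continuous variables. Second, the objective is not monotone, because attack nodes become adjacent to each other and compete for the same PageRank mass. Third, the scores are unstable. Where degrees are small, a single point can change a score by a constant factor, however large $n$ and $K$ are. Hence an approximate copy of a good attack can be a bad attack.

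Our main idea removes this instability. We divert a small fraction of the attack nodes and use them to duplicate points of the poisoned data. The number of copies of a point is proportional to its degree-normalized PageRank, computed with a second, much smaller restart rate. After this \textit{padding}, every degree can be increased by $\Omega(K)$ while every score stays almost as large as before. A padded attack therefore survives sampling, and it can be recovered from a description of constant size.

Our contributions are as follows, with errors measured relative to the mean PageRank $1/n$.
\begin{itemize}
\item We give an approximation scheme for feature-space attacks in fixed dimension (Theorem~\ref{thm:main}). It respects the budget exactly and loses no target. It covers threshold, total-score and rank objectives, and it yields robustness certificates that are tight up to the tolerance.
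\item We extend the scheme to similarity thresholds that are part of the input, which includes sparse proximity graphs (Theorem~\ref{thm:shift}).
\item We prove that a constant tolerance is NP-hard to achieve in unbounded dimension, even for one target and two attack nodes. An inverse-polynomial tolerance is NP-hard in dimension seven (Theorems~\ref{thm:hard1} and~\ref{thm:hard2}).
\item We show that any attack can be imitated with few distinct feature vectors, and by \textit{any} sufficiently larger set of nodes (Theorems~\ref{thm:few} and~\ref{thm:any}). The latter bounds the benefit of every node-selection rule, including graph guidance.
\end{itemize}

These results are theoretical. The degree of the polynomial running time is very large, and we do not propose the scheme as a practical replacement for gradient methods.

\textbf{Road Map}: Earlier work (\ref{sec:related}) $\Rightarrow$ The detector (\ref{sec:model}) $\Rightarrow$ The attack problem (\ref{sec:problem}) $\Rightarrow$ Hardness (\ref{sec:hard}) $\Rightarrow$ Padding (\ref{sec:structure}) $\Rightarrow$ Approximation schemes (\ref{sec:scheme}) $\Rightarrow$ Conclusion (\ref{sec:conclusion}).

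\section{Related Works}
\label{sec:related}

\subsection{Manipulation of PageRank}
Most earlier work lets the attacker edit edges. Cs\'aji et al.~\cite{csaji} optimize the PageRank of a node over a set of optional directed edges in polynomial time. Olsen and Viglas~\cite{olsen} give a constant-factor approximation under a budget of new backlinks, and Gupta et al.~\cite{gupta} prove that matching prescribed scores by edge additions is NP-complete. Bojchevski and G\"unnemann~\cite{bojchevski} certify PageRank-based classifiers against edge perturbations. Cheng and Friedman~\cite{cheng} study Sybil nodes whose links are chosen freely. These results do not apply when the edges are determined by features.

\subsection{Poisoning of geometric learners}
The closest work is~\cite{lai}, whose detector and threat model we use. Liu et al.~\cite{liu} attack semi-supervised learning on similarity graphs. For nearest-neighbor classifiers, Vartanian et al.~\cite{vartanian} prove that insertion attacks are NP-hard and analyze a greedy attack. Ihara Centurion et al.~\cite{centurion} approximate optimal label flipping within an additive $\delta n$ by random partitions and dynamic programming. Koh et al.~\cite{koh} show that two distinct poisoned points suffice against binary SVMs and logistic regression with convex feasible sets. Their argument uses the additivity of gradients, which has no counterpart for interacting nodes. We know of no earlier approximation guarantee for feature-space attacks on RWAD.

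We borrow two algorithmic techniques. Lemma~\ref{lem:net} follows the method of Arora et al.~\cite{arora}, which combines exhaustive sampling, linear programming and rounding. Theorem~\ref{thm:shift} uses the shifted grids of Hochbaum and Maass~\cite{hochbaum}, with a budget allocation as in~\cite{centurion}.

\section{Random-Walk-based Anomaly Detection}
\label{sec:model}

\subsection{Target Model}
We study the \textit{ProxGraphRW} model of~\cite{lai} with cosine similarity. Each node $v\in V$, where $|V|=n$, has a nonzero feature vector $x_v\in\RR^d$. Only directions matter, so we identify a vector with its normalization. For a similarity threshold $\epsilon\in(0,1)$, the weight between unit vectors is
\[
w(y,u)=w_y(u)=\ip{y}{u}\cdot\mathbb{I}(\ip{y}{u}>\epsilon).
\]
This includes the diagonal, where $w(u,u)=1$. Two points are \textit{adjacent} if their weight is positive, that is, if their distance is less than $r=\sqrt{2-2\epsilon}$. Correlation similarity is the cosine similarity of centered vectors.

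We treat a data set as a multiset $\mu$ of unit vectors, whose elements we call nodes. We also use nonnegative measures of finite support. We write $|\mu|$ for the total mass and $\mu(\tau)=\int\tau\,d\mu$. The \textit{degree} of a point $y$ is $D_\mu(y)=\mu(w_y)$. For a multiset $\mu$, let $\nu_\mu$ be the measure that gives each node $u$ the mass $1/D_\mu(u)$, and define
\[
(P_\mu g)(y)=\nu_\mu(w_y\,g).
\]
On the nodes, $P_\mu$ is the column-stochastic transition matrix. For a restart rate $\alpha\in(0,1)$ and $\beta=1-\alpha$, the \textit{score} is
\begin{equation}
\label{eq:score}
f_\mu=\alpha\sum_{j\ge0}\beta^jP_\mu^j\one,\qquad f_\mu=\alpha+\beta P_\mu f_\mu .
\end{equation}
The score of a node is $|\mu|$ times its PageRank, so $f_\mu\ge\alpha$ and $\mu(f_\mu)=|\mu|$. The anomaly score of~\cite{lai} is $1-f_\mu(x_v)/n$. Thus \textit{nodes of low score are flagged}. Note that \eqref{eq:score} defines $f_\mu$ on the whole sphere.

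\subsection{Basic Properties}
Our bounds depend on
\[
H(\mu)=|\nu_\mu|=\sum_{\text{nodes }u}\frac1{D_\mu(u)},
\]
a weighted form of the Caro--Wei sum~\cite{alon}. It is at least $1$ for nonempty $\mu$. A group of nodes with pairwise weights at least $1/2$ contributes at most $2$ to it.

\begin{lemma}
\label{lem:bound}
Let $\mu$ be a nonempty multiset.
\begin{enumerate}[label=(\alph*)]
\item The functions $P_\mu^j\one$, $f_\mu$ and $P_\mu f_\mu$ are at most $H(\mu)$.
\item The nodes in an axis-parallel cube of side $\lambda r$ contribute at most $2(2\lambda\sqrt d+2)^d$ to $H(\mu)$.
\item For every $j\ge0$, $P_\mu^j\one\le2(4j\sqrt d+2)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $P_\mu$ is stochastic and self-adjoint on $L^2(\nu_\mu)$, so its norm on that space is at most $1$. Fix $y$ and $j\ge1$, and let $B$ be the set of nodes within distance $jr$ of $y$. Walks of $j$ steps from $y$ end in $B$, and $w_y\le\one_B$ on the nodes. By Cauchy--Schwarz,
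\begin{equation}
\label{eq:cs}
(P_\mu^j\one)(y)=\nu_\mu\bigl(w_y\,P_\mu^{j-1}\one_B\bigr)\le\nu_\mu(\one_B).
\end{equation}
Together with \eqref{eq:score}, this proves (a). For (b), cover the cube by at most $(2\lambda\sqrt d+2)^d$ cubes of side $r/(2\sqrt d)$. Unit vectors in one small cube have inner product at least $1-(1-\epsilon)/4>\max(\epsilon,1/2)$, so each small cube contributes at most $2$. Part (c) follows from \eqref{eq:cs} and (b) with $\lambda=2j$.
\end{proof}

In particular, $H(\mu)$ is bounded in terms of $d$ and $\epsilon$ alone.

\begin{lemma}
\label{lem:compare}
Let $\Delta\ge0$. If $0\le\varphi\le H$ and $\varphi\le\alpha+\Delta+\beta P_\mu\varphi$ on the nodes of $\mu$, then $f_\mu\ge\varphi-\Delta H/\alpha$ on these nodes.
\end{lemma}

\begin{proof}
Iterating the hypothesis gives $\varphi\le(1+\Delta/\alpha)f_\mu$. Hence $f_\mu\ge(1-\Delta/\alpha)\varphi$.
\end{proof}

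\section{Problem Statements}
\label{sec:problem}

\subsection{System and Threat Model}
The attacker knows the detector and the clean data $X=\{x_v:v\in V\}$. It wants to raise the scores of a target set $\target\subseteq V$. It may choose up to $K\le n$ nodes from a candidate set $\cand\subseteq V\setminus\target$ and give them any features in a domain $\dom\subseteq\RR^d\setminus\{0\}$ that contains the data. The choice $\cand=V\setminus\target$ is the model of~\cite[Sec.~VII-B]{lai}.

The data and all parameters are rational. The domain is given by a Boolean combination of polynomial inequalities with rational coefficients and degrees written in unary. For example, it may be all nonzero vectors, a box, or an explicit finite list. Our algorithms output real algebraic coordinates.

\subsection{Problem Definition}
An \textit{edit} is a pair $(R,I)$, where $R\subseteq\cand$ is a set of nodes to remove and $I$ is a multiset of points of $\dom$ to insert. Its \textit{result} is the multiset $X-R+I$.

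\begin{definition}[\textbf{FA-RWAD}: feature-space attacks against RWAD]
An instance is a tuple $(X,\target,\cand,\dom,K)$. An \textit{attack of budget $K$} is an edit with $|R|=|I|\le K$. We consider three objectives:
\begin{itemize}
\item \textit{Threshold}: the number of targets with score at least a given $\theta$. Its maximum is denoted by $\OPT_\theta$.
\item \textit{Total score}: the sum of the scores of the targets.
\item \textit{Rank}: the number of nodes whose score is below that of every target.
\end{itemize}
\end{definition}

These correspond to the attack objective, the surrogate loss and the decision problem of~\cite{lai}, respectively.

\section{Complexity Analysis}
\label{sec:hard}

Tab.~\ref{tab:summary} summarizes the complexity of \textbf{FA-RWAD}. This section proves the negative entries. Throughout it, $\alpha\in(0,1)$ is any fixed rational and $\epsilon=4/5$.

\begin{table}[!h]
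\caption{Raising all targets to a threshold, with tolerance $\delta$.}
\label{tab:summary}
\centering
\begin{tabular}{|c|c|c|}
\hline
 & Constant $\delta$ & $\delta=1/\mathrm{poly}(n)$\\ \hline
Fixed $d$ & Polynomial (Thm.~\ref{thm:main}) & NP-hard, $d=7$ (Thm.~\ref{thm:hard2})\\ \hline
Unbounded $d$ & NP-hard (Thm.~\ref{thm:hard1}) & NP-hard\\ \hline
\end{tabular}
\end{table}

\begin{theorem}
\label{thm:hard1}
There are constants $\alpha<\theta_1<\theta_2<1$ with the following property. For one target, $K=2$ and unrestricted features, it is NP-hard to distinguish whether the best attainable score is at least $\theta_2$ or at most $\theta_1$. The problem is also W[1]-hard with parameter $d$.
\end{theorem}

\begin{proof}
We reduce from norm maximization. Given an instance of \textit{$k$-Clique}, Knauer et al.~\cite[Lemma~2.10]{knauer} construct in polynomial time a rational origin-symmetric polytope
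\[
Q=\{y\in\RR^{2k}:\ip{a_j}{y}\le1,\ j=1,\dots,N\}
\]
and rationals $\gamma_0<\gamma_1$. The maximum of $\|y\|^2$ on $Q$ is at least $\gamma_1$ for yes-instances and at most $\gamma_0$ for no-instances. After a rational rescaling, we may take these bounds to be $5/13\pm\sigma$, where $\sigma\in(0,1/13)$ has polynomial bit length.

Let $c>0$ be a small constant and $M$ a large one, both depending only on $\alpha$. Put $\xi=c\sigma$ and $s=\xi/(1+\max_j\|a_j\|^2)$. Extend $\RR^{2k}$ by two orthonormal vectors $e_0,e_1$. The data consist of:
\begin{itemize}
\item the target $t=e_0$;
\item $M$ copies of each \textit{guard} $g_j=e_0+s(a_j-e_1)$;
\item $NM^2$ copies of the \textit{sink} $(4e_0-3e_1)/5$.
\end{itemize}
All nodes except $t$ are candidates. We have $\|g_j-e_0\|^2\le s\xi$ and $1\le\|g_j\|\le1+s\xi/2$. Hence the target and the guards are pairwise adjacent, and the sink is adjacent to every guard but not to the target.

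After any attack, the nodes form at most four groups with pairwise weights at least $1/2$, so all scores are at most $8$. Let $h=f/D$ be the score divided by the degree. Then $h=O(1/(NM^2))$ at the guards. Also $h=O(1/M)$ at the target and at any attack node adjacent to a guard or to the sink. Call an attack node \textit{free} if it is adjacent to $t$ but to neither a guard nor the sink. A free unit vector $z=(z_0,z_1,y)$ satisfies
\[
z_0>\tfrac45,\qquad z_0+s(\ip{a_j}{y}-z_1)\le\tfrac45+s\xi\quad\text{for all }j.
\]
Since $Q$ is bounded, some $\ip{a_j}{y}$ is nonnegative. Therefore
\begin{equation}
\label{eq:free}
z_0=\tfrac45+O(\xi),\quad z_1+\xi\ge0,\quad y\in(z_1+\xi)Q.
\end{equation}

Write $\approx$ for equality up to $O(c+1/M)$, and let $S$ be the sum of $h$ over the free nodes. By \eqref{eq:score}, $f(t)\approx\alpha+\beta\epsilon S$. Let $z$ be free, let $z'$ be the other attack node, and put $\omega=w(z,z')$, with $\omega=0$ if only one node is moved. Then
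\[
(\alpha+\epsilon+\omega)h(z)\approx\alpha+\beta\omega h(z').
\]
There are three cases.
\begin{itemize}
\item If $z'$ is also free, adding the two equations gives $S\approx2\alpha/(\alpha+\epsilon+\alpha\omega)$.
\item If $z'$ is not free, and either $\omega=0$ or $z'$ is adjacent to a guard or the sink, then $S\approx\alpha/(\alpha+\epsilon+\omega)$.
\item Otherwise $\omega>\epsilon$ and $z$ is the only other node adjacent to $z'$. Then $(\alpha+\omega)h(z')=\alpha+\beta\omega h(z)$, and adding gives $S\le2\alpha/(\alpha+\epsilon+\alpha\omega)+O(c+1/M)$.
\end{itemize}
Thus two nonadjacent free nodes give $S\approx2\alpha/(\alpha+\epsilon)$. Every other attack gives $S\le2\alpha/(\alpha+\epsilon+\alpha\epsilon)+O(c+1/M)$. This is a constant gap in $f(t)$, and it lies below $1$ because $2\alpha\epsilon<\alpha+\epsilon$. It remains to show that two nonadjacent free nodes exist exactly for yes-instances.

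For a yes-instance, take $y$ in the interior of $Q$ with $\|y\|^2>5/13$, and let
\[
z_\pm=\frac45e_0+\frac35\cdot\frac{e_1\pm y}{\sqrt{1+\|y\|^2}}.
\]
Their similarities to each other, to the guards and to the sink are strictly below $4/5$. Tilting both slightly towards $e_0$ makes them free and keeps them nonadjacent.

For a no-instance, put $p=5/13-\sigma$. By \eqref{eq:free}, a free node has $z_1^2+\|y\|^2=9/25-O(\xi)$ and $\|y\|^2\le pz_1^2+O(\xi)$. Hence
\[
z_1^2\ge\frac{9}{25(1+p)}-O(\xi),\quad\|y\|^2\le\frac{9p}{25(1+p)}+O(\xi),
\]
and $z_1>0$ since $z_1\ge-\xi$. Any two free nodes therefore have inner product at least
\[
\frac{16}{25}+\frac9{25}\cdot\frac{1-p}{1+p}-O(\xi)=\frac45+\Omega(\sigma)-O(c\sigma)>\frac45.
\]
The reduction takes polynomial time and $d=2k+2$, which proves both claims.
\end{proof}

\begin{theorem}
\label{thm:hard2}
For $d=7$ and a finite domain, it is NP-hard to distinguish whether some attack raises all targets to $\theta$ or no attack raises all targets to $\theta-1/\mathrm{poly}(n)$.
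\end{theorem}

\begin{proof}
We reduce from \textit{Vertex Cover}, with vertices $1,\dots,N$, with $m$ edges, and with bound $K\le N$. Let $q_i\in\RR^5$ be the normalization of $(1,i,\dots,i^4)$. For an edge $e=\{a,b\}$, let $p_e$ be the normalized coefficient vector of $\frac12-(x-a)^2(x-b)^2$. Then $\ip{p_e}{q_i}>0$ if and only if $i\in e$, and $|\ip{p_e}{q_i}|\ge N^{-O(1)}$.

Let $u(\phi)=(\cos\phi,\sin\phi)$ and $c=\sqrt{0.99}$. Define the acute angle $\phi_0$ by $c^2\cos\phi_0=4/5$. The data consist of a target $(c\,u(0),p_e/10)$ for each edge, $M$ copies of the guard $(u(-\pi/6),0)$, and $M^2$ copies of the sink $(u(-\pi/3),0)$. All non-targets are candidates. The domain consists of these points and a \textit{site} $(c\,u(\phi_0),q_i/10)$ for each vertex.

Each of these four groups is pairwise adjacent, so all scores are at most $8$. Between groups, the guard is adjacent to the targets and the sink, target $e$ is adjacent to site $i$ when $i\in e$, and there are no other adjacencies. Rounding to $O(\log N)$ bits preserves this.

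An occupied site has degree at most $m+K$. A target adjacent to one therefore has score at least $\theta=\alpha+\beta\epsilon\alpha/(m+K)$. Any other target has at most $m+K$ neighbors at target positions, each of degree at least $\epsilon(M-K)$. Its remaining neighbors are at most $M+K$ guards, each of degree at least $\epsilon(M^2-K)$. Its score is thus $\alpha+O((m+K)/M)$, which is below $(\alpha+\theta)/2$ when $M$ is a large constant times $(m+K)^2$. Hence a vertex cover of size $K$ raises all targets to $\theta$, and without one some target stays below $(\alpha+\theta)/2$.
\end{proof}

\section{Structure of Feature-Space Attacks}
\label{sec:structure}

The results of this section hold in every dimension. We use the following standard bound. The \textit{pseudo-dimension} of a class of functions $\tau$ is the VC dimension of the sets $\{(u,s):\tau(u)>s\}$.

\begin{fact}
\label{fact:sample}
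There is an absolute constant $c_0\ge1$ with the following property. Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $p$, where $p\ge1$. Let $\Xi$ be a finite sum of independent random multisets, each with at most one point. Then
\[
\EE\sup_{\tau\in\mathcal F}|\Xi(\tau)-\EE\,\Xi(\tau)|\le c_0\sqrt{p\,\EE|\Xi|}.
\]
\end{fact}

Indeed, after symmetrization, the entropy bound for VC classes gives $O(\sqrt{p|\Xi|})$ conditionally on $\Xi$~\cite[Secs.~2.2, 2.3, 2.6]{vdv}, and Jensen's inequality gives the claim.

For any fixed $\psi$ with values in $[0,1]$, the class $\{\psi w_y\}_y$ has pseudo-dimension at most $d$. To see this, note that only pairs $(u,s)$ with $s\ge0$ and $\psi(u)>0$ can belong to a shattered set. For these, $\psi(u)w_y(u)>s$ means $\ip{y}{u}>\max(\epsilon,s/\psi(u))$, which is a linear inequality in $y$.

\subsection{Padding}
The scores depend on $\mu$ only through $\nu_\mu=\mu/D_\mu$, and they increase with $\nu_\mu$. The next lemma adds mass $b$ to the data so that this ratio is almost preserved even if every degree then grows by $\Omega(b)$.

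\begin{lemma}[Padding]
\label{lem:pad}
Let $\mu$ be a nonempty multiset with $H(\mu)\le H$. For every $\eta\in(0,1)$ and $b>0$, there is a measure $A$ of mass $b$ on the points of $\mu$ such that
\[
\mu+A\ \ge\ (1-\eta)\Bigl(D_{\mu+A}+\frac{\eta b}{H}\Bigr)\nu_\mu .
\]
\end{lemma}

\begin{proof}
Let $a=\sum_{j\ge0}(1-\eta)^jP_\mu^j\one$, so that $a=1+(1-\eta)P_\mu a$. Since $P_\mu$ is a contraction on $L^2(\nu_\mu)$, we have $\nu_\mu(P_\mu^j\one)\le H$, and hence $\nu_\mu(a)\le H/\eta$. Put $\lambda=b/\nu_\mu(a)\ge\eta b/H$ and $A=\lambda a\nu_\mu$. Then $\mu+A=(D_\mu+\lambda a)\nu_\mu$ and $D_A=\lambda P_\mu a$. The claim follows from
\[
(1-\eta)(D_\mu+\lambda P_\mu a+\lambda)\le D_\mu+\lambda a.\qedhere
\]
\end{proof}

The padded data are fractional. The slack in the degrees lets us replace them by any multiset that agrees with them on two simple classes of functions.

\begin{lemma}[Transfer]
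\label{lem:transfer}
Let $\mu$ be a nonempty multiset with $H(\mu)\le H$, and let $\eta\in(0,1/2)$ and $L>0$. Suppose that a measure $\mu^\circ$ satisfies
\begin{equation}
\label{eq:slack}
\mu^\circ\ge(1-2\eta)\,G\,\nu_\mu,\quad\text{where }G=D_{\mu^\circ}+L.
\end{equation}
Put $\psi=Lf_\mu/(HG)$, which takes values in $[0,1]$. Let $\mu'$ be a multiset with $|\mu'(\tau)-\mu^\circ(\tau)|\le\eta L$ for all $\tau$ in $\{w_y\}_y\cup\{\psi w_y\}_y$. Then $f_{\mu'}\ge f_\mu-3\eta H^2/\alpha$ on the nodes of $\mu'$.
\end{lemma}

\begin{proof}
The first class gives $D_{\mu'}\le G$. Using the second class, then \eqref{eq:slack}, and then Lemma~\ref{lem:bound}(a), we get
\begin{align*}
(P_{\mu'}f_\mu)(y)&\ge\mu'(w_yf_\mu/G)\ge\mu^\circ(w_yf_\mu/G)-\eta H\\
&\ge(1-2\eta)(P_\mu f_\mu)(y)-\eta H\\
&\ge(P_\mu f_\mu)(y)-3\eta H.
\end{align*}
Apply Lemma~\ref{lem:compare} to $\mu'$ with $\varphi=f_\mu$ and $\Delta=3\eta H$.
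\end{proof}

\subsection{Few Distinct Feature Vectors Suffice}
The padding can be paid for with the attacker's own insertions. Given $\eta\in(0,1/2)$ and $H\ge1$, define
\begin{equation}
\label{eq:const}
\rho=\frac{\eta^3}{H},\quad m=\Bigl\lceil\frac{256c_0^2d}{\rho^2}\Bigr\rceil,\quad K_0=\Bigl\lceil\frac{4m}{\rho}\Bigr\rceil.
\end{equation}

\begin{lemma}
\label{lem:conc}
Let $(R,I)$ be an edit with nonempty result $\mu$ and $H(\mu)\le H$. Let $k\ge\max(|I|,K_0)$ be an integer, and put $L=\eta^2k/H$, so that $\eta L=\rho k$. There is a measure $J$ of mass $k$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\mu^\circ=X-R+J$ satisfies \eqref{eq:slack};
\item if $k=|I|$, then $|\mu^\circ(\tau)-\mu(\tau)|\le\eta k$ for every $[0,1]$-valued $\tau$;
\item for any four classes of $[0,1]$-valued functions, each of pseudo-dimension at most $d$, there is a multiset $I''$ of size $k$, supported on at most $m$ points of $\mu$, with $|I''(\tau)-J(\tau)|\le\rho k/2$ on all four classes.
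\end{enumerate}
\end{lemma}

\begin{proof}
Take $A$ from Lemma~\ref{lem:pad} with $b=k-(1-\eta)|I|\ge\eta k$, and put $J=(1-\eta)I+A$. Then
\[
(1-\eta)(\mu+A)\le\mu^\circ\le\mu+A
\]
and $L\le\eta b/H$, which gives (a). If $k=|I|$, then $\mu^\circ-\mu=A-\eta I$ is a difference of two measures of mass $\eta k$, which gives (b).

For (c), draw $m$ independent points from $J/k$ and give each the mass $k/m$. By Fact~\ref{fact:sample}, some outcome has error at most $4c_0k\sqrt{d/m}\le\rho k/4$ on all four classes. Round the masses up or down to integers with sum $k$. This adds an error of at most $m\le\rho k/4$.
\end{proof}

\begin{theorem}
\label{thm:few}
Let $(R,I)$ be an attack with result $\mu$, let $H=H(\mu)$, and let $\delta\in(0,1)$. There is an attack $(R,I'')$ that uses $O(dH^{21}/(\alpha\delta)^9)$ distinct feature vectors and gives every target $t$ a score of at least $f_\mu(x_t)-\delta$.
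\end{theorem}

\begin{proof}
Take $\eta=\alpha\delta/(3H^2)$, so that $K_0$ has the stated order. If $|I|<K_0$, keep $I$. Otherwise apply Lemma~\ref{lem:conc} with $k=|I|$, and then Lemma~\ref{lem:transfer} with $\mu'=X-R+I''$.
\end{proof}

\subsection{The Value of Attack Node Selection}
Moving a well-chosen node helps twice, since its departure can also lower the degrees around a target. Padding imitates this effect without moving that node.

\begin{theorem}
\label{thm:any}
There is an absolute constant $C$ with the following property. Let an attack move $K$ nodes and have result $\mu$. Let $H=H(\mu)$ and $\delta\in(0,1)$. Let $Z$ be \emph{any} set of non-target nodes with
\[
|Z|\ge C\Bigl(\frac{H^5}{(\alpha\delta)^2}\,K+\frac{dH^{12}}{(\alpha\delta)^5}\Bigr).
\]
Then some attack that moves only nodes of $Z$ gives every target $t$ a score of at least $f_\mu(x_t)-\delta$.
\end{theorem}

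\begin{proof}
Let the given attack be $(R,I)$. Put $1/\eta=\lceil3H^2/(\alpha\delta)\rceil$ and
\[
k=\bigl\lceil\max(4KH/\eta,\ 256c_0^2dH^2/\eta^4)\bigr\rceil,\quad L=\frac{\eta k}{4H}\ge K.
\]
For large $C$, we may pass to a subset and assume $|Z|=k/\eta$. Take $A$ from Lemma~\ref{lem:pad} with $b=k-K\ge k/2$, and put $\mu^\circ=X-\eta Z+I+A$. Then $\mu^\circ\ge(1-\eta)(\mu+A)$. Since $\mu^\circ\le\mu+A+R$, we also have
\[
D_{\mu^\circ}+L\le D_{\mu+A}+K+L\le D_{\mu+A}+\eta b/H.
\]
Hence \eqref{eq:slack} holds.

Split $Z$ into $k$ groups of size $1/\eta$, and form $R'$ by choosing one uniform node from each group. Form $I'$ from $k$ independent draws from $(I+A)/k$. The multiset $X-R'+I'$ has expectation $\mu^\circ$. By Fact~\ref{fact:sample}, its expected error on the two classes of Lemma~\ref{lem:transfer} is at most $4c_0\sqrt{dk}\le\eta L$. That lemma applies to some outcome.
\end{proof}

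For fixed $d,\epsilon,\alpha,\delta$, an arbitrary set of $O(K)$ nodes is therefore as useful as the best set of $K$ nodes, up to the tolerance.

\section{Near-Optimal Feature-Space Attacks}
\label{sec:scheme}

\subsection{Main Result}

\begin{theorem}
\label{thm:main}
Fix $d$ and $\epsilon,\alpha,\delta\in(0,1)$. There is a Las Vegas algorithm with expected polynomial running time that, given an instance of \textbf{FA-RWAD}, outputs a list of attacks of budget $K$ with the following property. For every attack of budget $K$, with result $\mu$, some listed attack has a result $\mu'$ such that:
\begin{enumerate}[label=(\roman*)]
\item $f_{\mu'}(x_t)\ge f_\mu(x_t)-\delta$ for every target $t$;
\item for every real $a$, the number of nodes of $\mu'$ with score at most $a+\delta$ is at least the number of nodes of $\mu$ with score at most $a$, minus $\delta n$.
\end{enumerate}
\end{theorem}

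\begin{corollary}
\label{cor:main}
For fixed $d,\epsilon,\alpha,\delta$, each of the following attacks of budget $K$ can be found in expected polynomial time:
\begin{enumerate}[label=(\alph*)]
\item an attack that raises at least $\OPT_\theta$ targets to $\theta-\delta$;
\item an attack whose total score is at least $1-\delta$ times the optimum;
\item an attack that leaves at least $\Theta-\delta n$ nodes strictly below every target, provided that some attack leaves $\Theta$ nodes at least $\delta$ below every target.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with tolerance $\delta'=\alpha\delta/8$. For each listed attack, determine the adjacencies exactly and compute the scores within $\delta'$. For (a), maximize the number of targets with computed score at least $\theta-2\delta'$. For (b), maximize the computed total, and use that every score is at least $\alpha$. For (c), maximize the number of nodes whose computed score is at least $4\delta'$ below that of every target.
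\end{proof}

Part (a) is also a robustness certificate. If its output raises $N$ targets to $\theta-\delta$, then no attack of budget $K$ raises more than $N$ targets to $\theta$.

We prove a slightly more general statement, which allows unequal numbers of removals and insertions. This is needed in Section~\ref{sec:shift}.

\begin{proposition}
\label{prop:list}
Fix $d$, $\alpha,\delta\in(0,1)$, an integer $H$, and $\zeta\in(0,1]$. There is a constant $K_0$ for which the following holds. Let $\epsilon$ be part of the input, and suppose that $H(\mu)\le H$ for every multiset $\mu$ in $\dom$. In expected time polynomial in $K$ and the input size, one can compute a list of edits with this property. Let $(R,I)$ be an edit, and let $k\le K$ be an integer with
\begin{equation}
\label{eq:adm}
k\ge|I|,\quad\zeta|R|\le k+K_0,\quad(k=|I|\text{ or }k\ge K_0).
\end{equation}
Then some listed edit $(R',I')$ has $|R'|=|R|$ and $|I'|=k$, and the results of the two edits satisfy (i). If $k=|I|=|R|$, they also satisfy (ii).
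\end{proposition}

Theorem~\ref{thm:main} follows by taking $\zeta=1$, taking $H$ from Lemma~\ref{lem:bound}(b), and keeping the listed edits with $|R'|=|I'|$.

\subsection{Attack Method}
We enumerate removals and insertions separately. Put
\[
\gamma=\delta^2/16,\qquad\eta=\alpha\gamma/(3H^2),
\]
take $\rho,m,K_0$ from \eqref{eq:const}, and put $\omega=\rho\zeta/16$. Let $q$ be a large integer constant, to be fixed in the analysis. We use one result from real algebraic geometry.

\begin{fact}[{\cite[Ch.~13]{basu}}]
\label{fact:signs}
Given rational polynomials in a fixed number of variables, one can list all their realizable sign vectors, each with a real algebraic point that realizes it. The time is polynomial in the number, the degrees and the bit lengths of the polynomials.
\end{fact}

Comparing the cosine of $z$ and $x$ with a rational $c$ reduces to the signs of $\ip zx$ and $\ip zx^2-c^2\|z\|^2\|x\|^2$. So Fact~\ref{fact:signs} applies to any polynomial number of such comparisons among the data and a fixed number of unknown vectors.

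\subsubsection{Choosing the features}
Consider a tuple $(z_1,\dots,z_{K_0})\in\dom^{K_0}$. Its \textit{pattern} records how every similarity $\ip{z_i}{x_v}$ and $\ip{z_i}{z_{i'}}$ compares with each level $\epsilon(1+\eta)^j\le1$, for $j\ge0$. The number of levels is polynomial in the bit length of $\epsilon$. By Fact~\ref{fact:signs}, we can compute one representative tuple for each pattern. Let $\mathcal I_k$ consist of all multisets of size $k$ supported on a representative. There are at most $(k+1)^{K_0}$ of them per representative.

\subsubsection{Choosing the attack nodes}
For each node $v$, fix a rational $\tilde D(v)$ within $1/q$ of $D_X(x_v)$. Given $k\ge1$ and unit vectors $y_1,\dots,y_q$, the \textit{type} of $v\in\cand$ consists of the integers
\[
\lfloor q\,w(y_i,x_v)\rfloor\ \ (1\le i\le q),\qquad\min\bigl(q^2,\lfloor q\tilde D(v)/k\rfloor\bigr).
\]
The types partition $\cand$ into at most $N_q=(q+1)^q(q^2+1)$ \textit{classes}. Let $\mathcal E_k$ be the family of all classes, over all choices of $y_1,\dots,y_q$. It can be computed by Fact~\ref{fact:signs}. Each class is the intersection of $2q$ halfspaces with one of $q^2+1$ fixed sets, so the VC dimension of $\mathcal E_k$ is bounded in terms of $d$ and $q$.

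\begin{lemma}
\label{lem:net}
Fix $p\ge1$ and $\lambda>0$. Given a family $\mathcal E$ of subsets of $\cand$ of VC dimension at most $p$, one can compute in expected polynomial time a list of subsets of $\cand$ with the following property. For every $R\subseteq\cand$, some listed $R'$ has $|R'|=|R|$ and
\[
\bigl||R'\cap E|-|R\cap E|\bigr|\le\lambda|R|\quad\text{for all }E\in\mathcal E.
\]
\end{lemma}

\begin{proof}
We treat each size $\ell=|R|$ separately. If $(c_0\sqrt p+1)\sqrt\ell\ge\lambda\ell/4$, then $\ell$ is bounded by a constant, and we list all subsets of that size.

Otherwise, let $s=\lceil16c_0^2p/\lambda^2\rceil$. For each multiset $S$ of $s$ nodes of $\cand$, use linear programming to seek $\pi\in[0,1]^{\cand}$ with
\[
\pi(\cand)=\ell,\qquad\Bigl|\pi(E)-\frac{\ell}{s}S(\one_E)\Bigr|\le\frac{\lambda\ell}4\quad(E\in\mathcal E),
\]
where $\pi(E)=\sum_{v\in E}\pi_v$. If a solution exists, select each $v$ independently with probability $\pi_v$. Then add or remove arbitrary nodes to obtain a set $R'$ of size $\ell$. The expected number of corrections is at most $\sqrt\ell$. By Fact~\ref{fact:sample},
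\[
\EE\max_{E}\bigl||R'\cap E|-\pi(E)\bigr|\le(c_0\sqrt p+1)\sqrt\ell\le\lambda\ell/4.
\]
Repeat until this maximum is at most $\lambda\ell/2$, and list $R'$. The expected number of trials is at most two.

Now fix $R$. By Fact~\ref{fact:sample}, some sample $S$ from $R$ makes the indicator vector of $R$ feasible. The solution $\pi$ found for that $S$ is within $\lambda\ell/2$ of $R$ on every $E$, so its rounding is within $\lambda\ell$.
\end{proof}

The complete procedure is Alg.~\ref{alg:list}. Each step takes expected polynomial time.

\begin{algorithm}[htb]
\caption{Listing near-optimal edits.}
\label{alg:list}
\begin{algorithmic}[1]
\State \textbf{Input:} Data $X$, candidates $\cand$, domain $\dom$, budget $K$.
\State \textbf{Output:} A list of edits.
\State Compute a representative of every pattern.
\For{$k=0$ to $K$}
\State Form $\mathcal I_k$ from the representatives.
\If{$k<K_0$}
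\State $\mathcal R_k\gets$ all subsets of $\cand$ of size at most $2K_0/\zeta$.
\Else
\State $\mathcal R_k\gets$ the list of Lemma~\ref{lem:net} for $\mathcal E_k$, $\lambda=\omega/N_q$.
\EndIf
\EndFor
\State \Return $\bigcup_k\mathcal R_k\times\mathcal I_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Fix $(R,I)$ and $k$ satisfying \eqref{eq:adm}. Let $\mu$ be the result, and write $f=f_\mu$. If $\mu$ is empty, there are no targets, and any listed edit of the required sizes will do. Otherwise, we first find $R'\in\mathcal R_k$ and a multiset $I''$ on at most $K_0$ points for which $\mu''=X-R'+I''$ is almost as good as $\mu$. We then replace these points by a representative.

If $k<K_0$, then $k=|I|$ and $|R|\le2K_0/\zeta$. We take $(R',I'')=(R,I)$ and go to Step 5. So assume $k\ge K_0$, which gives $|R|\le2k/\zeta$.

\textit{Step 1: insertions.}
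Take $J$, $\mu^\circ$ and $L$ from Lemma~\ref{lem:conc}, and define $G$ and $\psi$ as in Lemma~\ref{lem:transfer}. Let $\chi_a$ equal $1$ on $(-\infty,a]$, equal $0$ on $[a+\delta/4,\infty)$, and be linear in between. Let
\[
\mathcal F=\{w_y\}_y\cup\{\psi w_y\}_y\cup\{\chi_a\circ f\}_a\cup\{f/H\}.
\]
The third class is totally ordered, so its pseudo-dimension is at most $1$. Lemma~\ref{lem:conc}(c) gives $I''$ with
\begin{equation}
\label{eq:ins}
|I''(\tau)-J(\tau)|\le\rho k/2\qquad(\tau\in\mathcal F).
\end{equation}

\textit{Step 2: removals.}
We claim that, for a large enough constant $q$, every $\tau\in\mathcal F$ admits vectors $y_1,\dots,y_q$ such that $\tau$ varies by at most $\omega$ on each class. In this step, implicit constants depend only on $d,\alpha,\delta,H,\zeta$. We have
\[
\frac Gk=\frac{D_X}k-D_{R/k}+D_{J/k}+\frac{\eta^2}H,\qquad f=\alpha+D_{\beta f\nu_\mu}.
\]
The measures $R/k$, $J/k$ and $\beta f\nu_\mu$ have masses at most $2/\zeta$, $1$ and $H^2$. Apply Fact~\ref{fact:sample} to $\lfloor(q-1)/3\rfloor$ samples from each nonzero one. Its degree function is then uniformly within $O(q^{-1/2})$ of its mass times the average of $w(y_i,\cdot)$ over its samples $y_i$. Form the tuple from all these samples and from the vector $y$ in the definition of $\tau$, if there is one. Fill any remaining places arbitrarily.

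On a class, each $w(y_i,\cdot)$ varies by at most $1/q$. Hence $w_y$, $f$, $D_{R/k}$ and $D_{J/k}$ vary by $O(q^{-1/2})$. So does $\chi_a\circ f$, since $\chi_a$ is $(4/\delta)$-Lipschitz. For $\psi=(\eta/H)^2f/(G/k)$ there are two cases.
\begin{itemize}
\item If the last entry of the type is less than $q^2$, then $D_X/k$ varies by at most $3/q$. Since $G/k\ge\eta^2/H$, the function $\psi$ varies by $O(q^{-1/2})$.
\item Otherwise $G/k\ge q-1-2/\zeta$, so $\psi=O(1/q)$ on the whole class.
\end{itemize}
This proves the claim and fixes $q$.

Let $R'\in\mathcal R_k$ be the set that Lemma~\ref{lem:net} provides for $R$. For $\tau\in\mathcal F$, replace $\tau$ by one of its values on each class of its partition. This changes each of $R(\tau)$ and $R'(\tau)$ by at most $\omega|R|$. All these classes belong to $\mathcal E_k$, so
\begin{equation}
\label{eq:rem}
|R'(\tau)-R(\tau)|\le2\omega|R|+N_q\frac{\omega}{N_q}|R|\le\frac{\rho k}2 .
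\end{equation}

\textit{Step 3: scores.}
By \eqref{eq:ins} and \eqref{eq:rem}, $|\mu''(\tau)-\mu^\circ(\tau)|\le\rho k=\eta L$ on $\mathcal F$. Lemma~\ref{lem:transfer} gives
\begin{equation}
\label{eq:dom}
f_{\mu''}\ge f-\gamma\quad\text{on the nodes of }\mu''.
\end{equation}

\textit{Step 4: ranks.}
Suppose that $k=|I|=|R|$. Since the total score is conserved, \eqref{eq:dom} will also bound most scores from above. By Lemma~\ref{lem:conc}(b),
\[
|\mu''(\tau)-\mu(\tau)|\le(\eta+\rho)k\le2\eta n\qquad(\tau\in\mathcal F).
\]
Taking $\tau=f/H$ gives $\mu''(f)\ge n-2\eta Hn\ge(1-\gamma)n$, while $\mu''(f_{\mu''})=n$. Thus the nonnegative function $f_{\mu''}-f+\gamma$ sums to at most $2\gamma n$ over the nodes of $\mu''$. At most $8\gamma n/\delta=\delta n/2$ of them have $f_{\mu''}>f+\delta/4$.

Let $N_a$ be the number of nodes of $\mu$ with $f\le a$. Taking $\tau=\chi_a\circ f$ shows that at least $N_a-2\eta n$ nodes of $\mu''$ have $f<a+\delta/4$. Hence at least $N_a-\delta n$ of them have $f_{\mu''}\le a+\delta/2$.

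\textit{Step 5: representatives.}
Extend the support of $I''$ to a tuple in $\dom^{K_0}$. Replace it by the representative of its pattern, keeping the multiplicities. This gives $I'\in\mathcal I_k$. Let $\mu'=X-R'+I'$, and identify its nodes with those of $\mu''$.

Corresponding weights are either both zero or within a factor $1+\eta$. Therefore $P_{\mu'}\ge(1+\eta)^{-2}P_{\mu''}\ge(1-2\eta)P_{\mu''}$ entrywise, and the same holds with the roles exchanged. By Lemma~\ref{lem:bound}(a), Lemma~\ref{lem:compare} applies in both directions with $\Delta=2\eta H$. So corresponding scores differ by at most $2\eta H^2/\alpha\le\gamma$. Together with Steps 3 and 4, this proves (i) and (ii).
\end{proof}

\subsection{Arbitrary Similarity Thresholds}
\label{sec:shift}
On large data sets, an analyst may take $\epsilon$ close to $1$. Then $H(\mu)$ can be as large as $n$. However, the bound in Lemma~\ref{lem:bound}(c) does not depend on $\epsilon$, and this lets us work locally.

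\begin{theorem}
\label{thm:shift}
Fix $d$ and $\alpha,\delta\in(0,1)$, and let $\epsilon$ be part of the input. In expected polynomial time, one can find an attack of budget $K$ that raises at least $(1-\delta)\OPT_\theta$ targets to $\theta-\delta$. One can also find an attack of budget $K$ whose total score is at least $1-\delta$ times the optimum.
\end{theorem}

\begin{proof}
Put $\kappa=\delta/6$ and $b_j=2\alpha\beta^j(4j\sqrt d+2)^d$. Choose an integer $\ell$ and a rational $\zeta\in(0,1]$ with
\[
\sum_{j>\ell}b_j\le\kappa,\qquad\zeta\sum_jjb_j\le\kappa\delta/2.
\]
The terms $j\le\ell$ of \eqref{eq:score} at a point $y$ depend only on the nodes in the open ball of radius $(\ell+1)r$ around $y$. By Lemma~\ref{lem:bound}(c), two multisets that agree on this ball give $y$ scores that differ by at most $\kappa$.

\textit{Blocks.}
Let $s$ be a rational between $(\ell+1)r$ and $2(\ell+1)r$, and let $p=\lceil4d/\delta\rceil$. For $i=0,\dots,p-1$, consider the grid of half-open cubes of side $ps$, shifted by $is(1,\dots,1)$. A \textit{block} is a cube that contains a normalized data point. The other cubes together form one additional block. A target is \textit{interior} if the open ball of radius $s$ around it lies in its cube. Each target fails to be interior for at most $2d$ shifts.

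Restrict the data, the candidates and the domain to a block. We call the scores in this restricted instance \textit{local}. For an interior target, the local and true scores differ by at most $\kappa$, before or after any edit. By Lemma~\ref{lem:bound}(b), each cube satisfies the hypothesis of Proposition~\ref{prop:list} with a constant $H$ that is independent of $\epsilon$.

\textit{Algorithm.}
For each shift and each cube with data, compute the list of Proposition~\ref{prop:list} with tolerance $\kappa$. The additional block has no targets. If it contains a point of the domain, we list the insertions of $0,\dots,K$ copies of one such point, and otherwise only the empty edit.

Compute local scores within $\kappa$. The \textit{value} of a listed edit is the number of interior targets with computed local score at least $\theta-4\kappa$. By dynamic programming over the total numbers of removals and insertions, choose one edit per block so that these totals are equal and at most $K$, and the total value is maximal. Output the union of the edits for the best shift. Every counted target has true score at least $\theta-6\kappa=\theta-\delta$.

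\textit{Guarantee.}
Let $(R,I)$ be an optimal attack with result $\mu$, and choose the shift uniformly. A block may contain many removals and few insertions, so we first redistribute a few insertions. Let $R_B$ be the part of $R$ in block $B$, and put
\[
e_B=K_0\lfloor\zeta|R_B|/K_0\rfloor.
\]
Discard a uniformly random set of $\sum_Be_B\le\zeta|I|$ nodes of $I$, and let $I_B$ be the remaining nodes in $B$. The edit $(R_B,I_B)$ and the integer $k_B=|I_B|+e_B$ satisfy \eqref{eq:adm}, and $\sum_Bk_B=|R|$. The listed edits that Proposition~\ref{prop:list} provides for them are therefore a feasible choice for the dynamic program.

Fix a target $t$, and expand $(P_\mu^j\one)(x_t)$ as a sum over walks of $j$ steps. Discarding nodes only lowers degrees, so a walk that avoids them keeps at least its weight. A given walk meets a discarded node with probability at most $j\zeta$. The expected weight that $f_\mu(x_t)$ loses to such walks is thus at most $\zeta\sum_jjb_j\le\kappa\delta/2$.

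By Markov's inequality and a union bound, with probability at least $1-\delta$ the target is interior and loses at most $\kappa$. In that event, restricting to its block and passing to the listed edit cost at most $\kappa$ each. Its computed local score is then at least $f_\mu(x_t)-4\kappa$. Hence some outcome has value at least $(1-\delta)\OPT_\theta$.

For the total score, let the value of an edit be the sum of the computed local scores of its interior targets, taken to be nonnegative. If the optimum is $F$, the same argument gives a true total of at least $(1-\delta)F-6\kappa|\target|$. Since $F\ge\alpha|\target|$, this is at least $(1-\delta-\delta/\alpha)F$. Replacing $\delta$ by $\alpha\delta/2$ completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
In every fixed dimension, the power of a feature-space attacker against RWAD can be computed to any constant accuracy in expected polynomial time, for any budget and any set of targets. The same computation gives the analyst a certificate. The problem becomes NP-hard if the dimension is unbounded or the accuracy is inverse-polynomial. The algorithms rest on padding, which also shows that, for fixed parameters, near-optimal attacks need few distinct feature vectors and gain at most a constant factor from node selection.

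Two questions remain. The first is whether the accuracy can be removed from the exponent of the running time. Theorem~\ref{thm:hard1} rules this out for the dimension, under the usual assumption on W[1]. The second is whether a comparable scheme exists for nearest-neighbor graphs, where inserting a point also deletes edges.

\end{document}
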